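# The Forgetfulness of Smooth Nonparametric ARCH Models: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:**
This paper determines when the stationary solution of a nonparametric ARCH(q) model is ν-stable with respect to its own innovations. The volatility function has bounded first and second derivatives and obeys the usual growth bound. The innovations have a positive, bounded, continuous density and a fourth moment. Exponential ν-stability holds if and only if the top Lyapunov exponent λ of the Jacobian matrices is negative. If λ > 0, the solution is geometrically mixing but is not a function of its innovations. Under a logarithmic moment condition, and for q ≥ 2 an analyticity and nondegeneracy condition, it is such a function if and only if λ ≤ 0. The same results hold for first order models with a nonlinear conditional mean.

JEL Classification Numbers: C14, C22
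Keywords: nonparametric ARCH(q) model, ν-stability, near epoch dependence, Lyapunov exponent.

**Contents**

1. Introduction
2. The Nonparametric ARCH(q) Model
3. Forgetfulness and the Lyapunov Exponent
4. Stability Results

Appendix A, Bibliography

# Chapter 1. Introduction

Much of the asymptotic theory of nonlinear time series assumes that the present observation is almost determined by the recent innovations. This is the idea behind the ν-stability of BIERENS (1983), near epoch dependence, and the dependence measures of WU (2005). CRON (1995) proved exponential ν-stability for the parametric ARCH(q) model and deduced the uniform consistency of a kernel estimator. His stated aim was the nonparametric model. His proof, like the solution theory of BOUGEROL/PICARD (1992), uses a linear recursion for the squares, which is then no longer available.

The usual substitutes are contraction conditions (DIACONIS/FREEDMAN (1999), STEINSALTZ (1999), WU/SHAO (2004)). They are only sufficient. DOUKHAN/TRUQUET (2026) showed for first order autoregressions, under an integrability condition, that a positive Lyapunov exponent prevents almost sure merging of trajectories. They point out that this does not exclude a representation by the innovations, and they ask whether a negative exponent guarantees one.

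We give an exact criterion. It covers ARCH models of every order and first order models with a nonlinear mean, under the growth, density and smoothness assumptions of section 2.1. Let λ be the top Lyapunov exponent of the Jacobians along the stationary solution.

- The solution is exponentially ν-stable if and only if λ < 0.
- If λ > 0, it is not ν-stable at any rate.
- If λ = 0, it is ν-stable at least at a polynomial rate. Here we assume that the logarithm of the absolute Jacobian determinant has all moments. For q ≥ 2 we also assume that the volatility is analytic and that the news impact curves of the first and last lag are not constant.

For smooth coefficients this settles both points raised by DOUKHAN/TRUQUET. All the models considered are geometrically mixing, and all three cases occur.

The principle that the sign of λ governs synchronization comes from the theory of random dynamical systems. The closest result is that of BAXENDALE (1991) for nondegenerate stochastic flows of diffeomorphisms of compact manifolds. See also FLANDOLI/GESS/SCHEUTZOW (2017) for negative exponents, and the entropy formulas of LEDRAPPIER/YOUNG (1988) and LIU (1999) for positive ones. The principle can fail in both directions (SCHEUTZOW/VORKASTNER (2018)). In our setting the maps are not invertible, the state space is not compact, and one innovation drives q coordinates. Our first two statements need no nondegeneracy of the Jacobians.

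Chapter 2 presents the model and chapter 3 the stability concept. Chapter 4 treats the three signs of λ and ends with the main theorem. We borrow a weighted distance from HAIRER/MATTINGLY/SCHEUTZOW (2011), a coding idea from MAÑÉ (1981), and the counting of records from the theory of persistence (see AURZADA/GUILLOTIN-PLANTARD/PÈNE (2018)).

# Chapter 2. The Nonparametric ARCH(q) Model

## 2.1 Assumptions and vector representation

Let $\epsilon_t$ be i.i.d. with $E\epsilon_0=0$ and $E\epsilon_0^2=1$. We study

$$\eta_t=m(x_{t-1})+\epsilon_t\,\sigma(x_{t-1}),\qquad x_t:=(\eta_t,\dots,\eta_{t-q+1})',\tag{2.1}$$

where $h=\sigma^2$ is the conditional variance. For a solution we require that $\epsilon_t$ is independent of $\{\eta_s\}_{s<t}$. The following assumptions are in force throughout.

**(A.1)** *$\inf\sigma>0$, and $m^2(z)+\sigma^2(z)\le\alpha_0+\sum_{i=1}^q\alpha_iz_i^2$ with $\alpha_i\ge0$ and $\sum_{i=1}^q\alpha_i<1$.*

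**(A.2)** *$\epsilon_0$ has a bounded, continuous, strictly positive density, and $E\epsilon_0^4<\infty$.*

**(A.3)** *$m$ and $\sigma$ are twice continuously differentiable with bounded first and second derivatives.*

**(A.4)** *Either $m\equiv0$ or $q=1$.*

The parametric ARCH(q) model with $\sum_{i\ge1}\alpha_i<1$ satisfies (A.1), (A.3) and (A.4). No smallness of the derivatives is required.

Write 2.1 as $x_t=F_{\epsilon_t}(x_{t-1})$, where $F_e(z):=(m(z)+e\sigma(z),z_1,\dots,z_{q-1})'$. Let $A_t$ be the Jacobian of $F_{\epsilon_t}$ at $x_{t-1}$. It is the companion matrix with first row $(\nabla m+\epsilon_t\nabla\sigma)(x_{t-1})$, and it is a continuous function of $(x_{t-1},x_t)$. For $s\le t$ put

$$M_{s,t}:=A_tA_{t-1}\cdots A_{s+1},\qquad a_{s,t}:=\log\|M_{s,t}\|.$$

We use the Euclidean norm and its operator norm. The unit vectors are $e_1,\dots,e_q$, and $C,c$ are positive constants that may change from line to line.

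A *pair* consists of two trajectories $x_t,x_t'$ driven by the same innovations. We write $D_t:=x'_t-x_t$. By (A.3) there is $c_0\ge3$ such that $\Lambda_t:=c_0(1+|\epsilon_t|)$ satisfies

$$\begin{gathered}\|A_t\|\le\Lambda_t,\qquad |D_t|\le\Lambda_t|D_{t-1}|,\qquad 1+|x_t|\le\Lambda_t(1+|x_{t-1}|),\\ |D_t-A_tD_{t-1}|\le\Lambda_t|D_{t-1}|^2.\end{gathered}\tag{2.2}$$

With $\Pi_{s,t}:=\Lambda_{s+1}\cdots\Lambda_t\ge e^{t-s}$, iteration gives

$$|D_t-M_{s,t}D_s|\le\sum_{j=s+1}^t\|M_{j,t}\|\,\Lambda_j\,|D_{j-1}|^2\le\Pi_{s,t}^3\,|D_s|^2.\tag{2.3}$$

## 2.2 Solution theory and steering

The first lemma is standard. $E_z$ refers to the chain started at $x_0=z$.

**Lemma 1**
*Equation 2.1 has a strictly stationary solution, unique in law. The law $\pi$ of $x_0$ has a bounded density which is bounded away from zero on compact sets. There are $V(z)=1+\sum c_iz_i^2$ with $c_i>0$ and constants $\rho<1$, $C_V$ such that $\int Vd\pi<\infty$ and, for all measurable $\varphi$ with $|\varphi|\le V$,*

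$$E_zV(x_n)\le\rho^nV(z)+C_V,\qquad\Big|E_z\varphi(x_n)-\int\varphi\,d\pi\Big|\le C\rho^nV(z).\tag{2.4}$$

**Proof:**
Let $\theta:=(1-\sum_{i\ge1}\alpha_i)/q$ and $c_i:=\sum_{j=i}^q(\alpha_j+\theta)$. Then $c_1=1$, and (A.1) gives $E_zV(x_1)\le(1-\theta)V(z)+\theta+\alpha_0$. The $q$-step transition density is bounded, continuous and positive. Hence the chain is irreducible and aperiodic, and compact sets are small. Such a chain with this drift inequality is $V$-uniformly ergodic (MEYN/TWEEDIE (1993), chapter 16), which is the second part of 2.4. The density of $\pi$ is the $\pi$-average of the $q$-step density. ■

In particular the solution is geometrically β-mixing. Next we show that suitable innovations bring any two trajectories together.

**Lemma 2**
*Let $n\ge1$, $\delta>0$, and let a compact set of initial pairs be given. There are $j_0$ and $p>0$ such that, for every pair in this set, $P\{|x_{jn}|<\delta,\ |x'_{jn}|<\delta\}\ge p$ for some $j\le j_0$.*

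**Proof:**
We first show that finitely many innovation values can lead a given pair arbitrarily close to $(0,0)$. If $m\equiv0$, take $q$ zeros.

Let $q=1$. If some reachable pair $(z,z')$ has $\sigma(z)\ne\sigma(z')$, one innovation value merges the two points and a second one moves them to $0$. Otherwise every reachable pair $(z,z')$ leads in one step to all pairs $(y,y+d)$, $y\in\mathbb R$, where $d=m(z')-m(z)$. The next difference is $m(y+d)-m(y)$.

The average of this expression over $y=0,d,\dots,(k-1)d$ is $(m(kd)-m(0))/k$. Fix $\theta\in(\sqrt{\alpha_1},1)$. By (A.1) the average has modulus at most $\theta|d|$ for large $k$, and by continuity it is attained at some $y$. Repeating this step makes the difference arbitrarily small, with the first point placed at $0$.

The innovation value $-m(0)/\sigma(0)$ fixes the origin. Appending it fewer than $n$ times makes the length a multiple of $n$. The result now follows from the continuity of $F$, from (A.2) and from compactness. ■

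# Chapter 3. Forgetfulness and the Lyapunov Exponent

## 3.1 ν-stability

For the stationary solution define

$$\nu(\tau):=E\big|\eta_t-E\{\eta_t\mid\epsilon_t,\dots,\epsilon_{t-\tau+1}\}\big|.$$

The solution is **ν-stable** if $\nu(\tau)\to0$. By martingale convergence this holds if and only if $\eta_t$ is a measurable function of $\epsilon_t,\epsilon_{t-1},\dots$ It is **exponentially ν-stable** if $\nu(\tau)=O(e^{-c\tau})$ for some $c>0$.

Put $\bar x_t:=E\{x_t\mid\epsilon_1,\dots,\epsilon_t\}$. The *independent pair* is the pair whose starting points are independent with law $\pi$, and independent of $\{\epsilon_t\}_{t\ge1}$.

**Lemma 3**
*(i) For the independent pair, $\nu(\tau)\le2E|D_t|$ whenever $1\le t\le\tau$.*
*(ii) For the stationary solution, $E|x_t-\bar x_t|\le2q\,\nu(t-q+1)$ whenever $t\ge q$.*

**Proof:**
If $Z$ is $\mathcal G$-measurable, then $E|\eta-E\{\eta\mid\mathcal G\}|\le2E|\eta-Z|$. Thus $\nu(\tau)\le2\nu(t)$ for $t\le\tau$, which gives (ii). Moreover $E\{\eta_t\mid\epsilon_1,\dots,\epsilon_t\}=E\{\eta'_t\mid x_0,\epsilon_1,\dots,\epsilon_t\}$. Jensen's inequality yields $\nu(t)\le E|D_t|$, and (i) follows. ■

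## 3.2 The exponent

The array $a_{s,t}$ is subadditive and $a_{0,1}\le\log\Lambda_1$. By the subadditive ergodic theorem, along the stationary solution,

$$\lambda:=\inf_n\frac1nEa_{0,n}=\lim_n\frac1nEa_{0,n}=\lim_n\frac1na_{0,n}\in[-\infty,\infty)\quad a.s.\tag{3.1}$$

For $q=1$ this is $\lambda=E\log|m'(\eta_0)+\epsilon_1\sigma'(\eta_0)|$.

# Chapter 4. Stability Results

## 4.1 Negative exponents

**Lemma 4**
*If $\lambda<0$, the solution is exponentially ν-stable.*

**Proof:**

*Step 1.* By 3.1 and monotone convergence there are $n_0,B,c_1>0$ such that the bounded function $\varphi(z):=E_z\max(a_{0,n_0},-B)$ satisfies $\int\varphi\,d\pi\le-3c_1n_0$. Subadditivity and 2.4 give a constant $C_0>0$ with

$$E_za_{0,n}\le-3c_1n+C_0V(z)$$

for all $z$ and all multiples $n$ of $n_0$. Put $\beta:=4C_0$, and fix such an $n$ with $\rho^n\le\frac12$ and $\beta C_V\le c_1n$.

For $\theta\in(0,1]$ let $W:=\|M_{0,n}\|+\theta\,\Pi_{0,n}^3$. We can choose $\theta$ so that $E_z\log W\le-2c_1n+C_0V(z)$ for all $z$. Outside a compact set this holds for every $\theta$, because $W\le2\Pi_{0,n}^3$. On that compact set it holds for small $\theta$, because $E_z\log W$ is continuous in $z$ and decreases to $E_za_{0,n}$ as $\theta\downarrow0$. Consequently

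$$E_z\log W+\beta\,\big(E_zV(x_n)-V(z)\big)\le-C_0V(z).\tag{4.1}$$

*Step 2.* We have $\theta\le W\le2\Pi_{0,n}^3$ and $V(x_n)\le C\,\Pi_{0,n}^2V(z)$. Since $E\Pi_{0,n}^4<\infty$, it follows that, uniformly in $z$ as $\kappa\downarrow0$,

$$E_zW^\kappa\le1+\kappa E_z\log W+O(\kappa^2),\qquad E_z\{W^\kappa V(x_n)\}\le E_zV(x_n)+o(1)V(z).$$

By 4.1 there are therefore $\kappa\in(0,1)$ and $\rho_1<1$ with

$$E_z\{W^\kappa(1+\kappa\beta V(x_n))\}\le\rho_1(1+\kappa\beta V(z)).$$

Define $d_t:=\min\{1,(|D_t|/\theta)^\kappa(1+\kappa\beta V(x_t))\}$. If $d_0<1$, then $|D_0|<\theta$, so $|D_n|\le W|D_0|$ by 2.3. Hence $Ed_n\le\rho_1d_0$ for such an initial pair. As $d_n\le1$ always, $\{d_{jn}\}_j$ is a supermartingale for every initial pair.

*Step 3.* Put $\mathcal V_t:=V(x_t)+V(x_t')$ and $C_1:=2C_V$. By Lemma 2 and the supermartingale property there are a multiple $n_1$ of $n$ and $p>0$ such that $Ed_{n_1}\le1-p$ whenever $\mathcal V_0\le4C_1$.

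Let $\tilde d_t:=\sqrt{d_t(1+\gamma\mathcal V_t)}$. For a fixed initial pair the Cauchy–Schwarz inequality gives

$$(E\tilde d_{n_1})^2\le Ed_{n_1}\cdot\big(1+\tfrac12\gamma\mathcal V_0+\gamma C_1\big).$$

The right-hand side is at most $\tilde d_0^{\,2}$ times

- $\rho_1(1+\gamma C_1)$, if $d_0<1$;
- $(1-p)(1+\gamma C_1)$, if $d_0=1$ and $\mathcal V_0\le4C_1$;
- $(1+3\gamma C_1)/(1+4\gamma C_1)$, if $d_0=1$ and $\mathcal V_0>4C_1$.

For small $\gamma>0$ all three factors are less than one. So $E\tilde d_{jn_1}$ decays geometrically for the independent pair. Now $|D_t|^{\kappa/2}\le C\tilde d_t$ and $\sup_tE|D_t|^2<\infty$. By Hölder's inequality $E|D_{jn_1}|$ decays geometrically, and Lemma 3 (i) applies. ■

## 4.2 Obstructions to forgetfulness

**Lemma 5**
*If $\lambda=0$, the solution is not exponentially ν-stable.*

**Proof:**
Almost surely $a_{0,n}=o(n)$ and $\max_{1\le t\le n}\log\Lambda_t=o(n)$. Also $\max_{0\le s\le t\le n}a_{s,t}=o(n)$. To see this, choose $n_0$ with $Ea_{0,n_0}\le\delta n_0$. Bound $a_{s,t}$ by the sum of the terms $a_{jn_0,(j+1)n_0}$ over the blocks contained in $[s,t]$, plus $2n_0\max_{1\le k\le n}\log\Lambda_k$. By the ergodic theorem the result is at most $\delta n+o(n)$, uniformly in $s,t$.

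Suppose that $\nu(\tau)\le Ce^{-2\theta\tau}$ with $\theta>0$. Let $x_0$ be stationary and $D_0^{(i)}:=e^{-\theta n}e_i$. Induction in the first inequality of 2.3 gives $|D_t^{(i)}|\le e^{-\theta n+o(n)}$ for $t\le n$, and then $|D_n^{(i)}-M_{0,n}D_0^{(i)}|\le e^{-2\theta n+o(n)}$. Therefore

$$\max_i|D^{(i)}_n|\ge e^{-\theta n-o(n)}\quad a.s.$$

On the event $\{|x_0|\le1\}$, the laws of both starting points are bounded by $C\pi$, by Lemma 1. Comparing both trajectories with $\bar x_n$ and using Lemma 3 (ii), we obtain $E\{1_{|x_0|\le1}|D_n^{(i)}|\}\le Ce^{-2\theta n}$. Markov's inequality gives a contradiction. ■

For a positive exponent we count trajectories. If the innovations determined the solution, typical trajectories with given innovations would have very few different descriptions. Expansion forces each description to have very small probability.

**Lemma 6**
*If $\lambda>0$, the solution is not ν-stable.*

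**Proof:**

*Step 1.* We use the multiplicative ergodic theorem for possibly singular matrices along a two-sided stationary ergodic sequence with $E\log^+\|A_1\|<\infty$ (FROYLAND/LLOYD/QUAS (2010)). It gives a stationary splitting $\mathbb R^q=U_t\oplus S_t$ with $A_tU_{t-1}=U_t$ and $A_tS_{t-1}\subset S_t$. Nonzero vectors in $U_t$ grow at the exponential rate $\lambda$, and vectors in $S_t$ at a rate at most $\lambda_2<\lambda$. As usual in finite dimension, these rates are uniform on the unit spheres. We write $D^U,D^S$ for the components of a vector.

Choose $\theta>0$ and $\gamma\in(0,\frac18)$ with

$$\lambda-3\theta>\max(\lambda_2,0),\qquad35q\,(\gamma E\log^2\Lambda_1)^{1/2}<\lambda/12.$$

Call a time $t$ *good* if $|x_t|\le R$, both projections of the splitting have norm at most $R$, and for all $k\ge n_0$

$$|M_{t,t+k}u|\ge e^{(\lambda-\theta)k}|u|\ \text{ on }U_t,\qquad|M_{t,t+k}u|\le e^{(\lambda-3\theta)k}|u|\ \text{ on }S_t.$$

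Take first $R\ge1$ and then $n_0$ so large that a given time is good with probability at least $1-\gamma$. Enlarging $n_0$, we may assume that $e^{n_0}\ge3\sqrt q\,R$, that $\log3<\lambda n_0/12$, and that

$$e^{(\lambda-\theta)k}-1\ge e^{(\lambda-2\theta)k}\ge e^{(\lambda-3\theta)k}+1\qquad(k\ge n_0).$$

Let $s,t$ be good with $t-s\ge n_0$. Suppose that $|D_s^S|\le|D_s^U|$ and $|D_s|\le\Pi_{s,t}^{-4}$. By 2.3, each component of $D_t-M_{s,t}D_s$ has norm at most $2R|D_s^U|/\Pi_{s,t}\le|D_s^U|$. Hence

$$|D_t^S|\le|D_t^U|,\qquad|D_t^U|\ge e^{\lambda(t-s)/3}|D_s^U|.\tag{4.2}$$

*Step 2.* Suppose that $\nu(\tau)\to0$. Let $t_j:=jn_0$ and $n:=Nn_0$. Call the block $(t_j,t_{j+1}]$ *quiet* if both endpoints are good and

$$|x_{t_j}-\bar x_{t_j}|\le\tfrac12\Pi_{t_j,t_{j+1}}^{-4}.$$

By Lemma 3 (ii), the $j$-th block fails to be quiet with probability at most $2\gamma+o(1)$. Let $\Omega_N$ be the event that

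- $0$ and $n$ are good,
- at most $12\gamma N$ of the $N$ blocks are not quiet, and
- $\sum_{t=1}^n\log^2\Lambda_t\le4nE\log^2\Lambda_1$.

By Markov's inequality, $P(\Omega_N)\ge\frac14$ for large $N$.

To a path in $\Omega_N$ we assign a *code* with three parts.

1. For each block, we record whether it is quiet and whether its left endpoint is good.
2. We record a vector $v$ with $|v^S|\le|v^U|$ at time $0$, taken from a fixed finite $1/(2R)$-net of the unit sphere.
3. Let $s$ be the good left endpoint of a block that is not quiet, and let $t$ be the next good time among the $t_j$. For each such $s$ we record the cube containing $x_s$ in a fixed grid of cubes of diameter $\Pi_{s,t}^{-4}$.

In part 3 there are at most $\Pi_{s,t}^{5q}$ choices for each $s$. The intervals $(s,t]$ are disjoint and consist of blocks that are not quiet, so their total length is at most $12\gamma n$. By the Cauchy–Schwarz inequality, the sum of $\log\Lambda_k$ over them is at most $7n(\gamma E\log^2\Lambda_1)^{1/2}$. For given innovations $\{\epsilon_t\}_{t\ge1}$, the number of codes is therefore at most

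$$C\,3^Ne^{\lambda n/12}\le Ce^{\lambda n/6}.$$

*Step 3.* Take two paths in $\Omega_N$ with the same innovations $\{\epsilon_t\}_{t\ge1}$ and the same code. Then $|D_s|\le\Pi_{s,t}^{-4}$ for all consecutive good times $s<t$ among $t_0,\dots,t_N$. If $D_0$ is parallel to $v$, we can iterate 4.2, using the splitting of the first path. Since $|D_n^U|\le2R^2$, we get $|D_0|\le4R^2e^{-\lambda n/3}$.

So the starting points belonging to one code lie in the ball of radius $R$ and meet each line parallel to $v$ in a set of diameter at most $4R^2e^{-\lambda n/3}$. They form a Lebesgue measurable set, being the projection of a Borel set. By Fubini's theorem and Lemma 1, its $\pi$-measure is at most $Ce^{-\lambda n/3}$.

As $x_0$ is independent of $\{\epsilon_t\}_{t\ge1}$, summation over the codes gives $P(\Omega_N)\le Ce^{-\lambda n/6}$. This contradicts $P(\Omega_N)\ge\frac14$. ■

## 4.3 The critical case

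In this section we suppose that $\lambda=0$ and add two assumptions.

**(B.1)** *$\log|\det A_1|=\log|\partial_qm(x_0)+\epsilon_1\partial_q\sigma(x_0)|$ has finite moments of all orders.*

**(B.2)** *If $q\ge2$, then $\sigma$ is real analytic, and the news impact curves $u\mapsto\sigma(ue_1)$ and $u\mapsto\sigma(ue_q)$ are not constant.*

We shall show that $a_{0,t}$ fluctuates like a centred random walk. A close pair then stays close for $n$ steps with probability at least $n^{-1/2-o(1)}$, and this leaves little time for the pair to be far apart.

Call a family of random variables *tame* if it is bounded in every $L^p$, $p<\infty$. Put $\ell_t:=\log^+\|A_t\|+\log^+\|A_t^{-1}\|$. This family is tame by (B.1), since $\|A^{-1}\|\le\|A\|^{q-1}/|\det A|$. Adding or removing the factor $A_t$ at either end of a product changes its logarithmic norm by at most $\ell_t$.

**Lemma 7**
*The variables $J_{s,k,t}:=a_{s,k}+a_{k,t}-a_{s,t}\ge0$, $s\le k\le t$, form a tame family.*

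**Proof:**
For $q=1$ they vanish. For $q\ge2$ take $L,B,B'$ from Proposition 1 in the Appendix. Put $k_i:=k+i(L+2q)$ and $k_i':=k_i+L+q$. Call $i\ge1$ *open* if

$$x_{k_i}\in B,\qquad y:=(\eta_{k_i+1},\dots,\eta_{k_i+L})\in[0,1]^L,\qquad x_{k'_i}\in B'.$$

This event has a probability $p>0$ that does not depend on $i$. Let $I$ be the first open index. Looking only at indices $\lfloor\sqrt n\rfloor$ apart and using 2.4, we find

$$P\{I>n\}\le(1-p)^{\lfloor\sqrt n\rfloor}+C\sqrt n\,\rho^{\sqrt n}.$$

Suppose that $k_i'\le t$. Let $w$ be a leading left singular vector of $M_{s,k_i}$, and $v$ a leading right singular vector of $M_{k'_i,t}$. Then

$$\|M_{s,t}\|\ge\|M_{k_i',t}\|\cdot|v'M_{k_i,k_i'}w|\cdot\|M_{s,k_i}\|.$$

The vectors $v,w$ do not depend on $y$. Given all the other observations, with $x_{k_i}\in B$ and $x_{k_i'}\in B'$, the conditional density of $y$ is uniformly bounded on $[0,1]^L$, because the transition densities are continuous and positive. By Proposition 1 the variables $\xi_i:=1_{i\text{ open}}\big|\log|v'M_{k_i,k_i'}w|\big|$ are tame.

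Put $\xi_i:=0$ if $k_i'>t$. In both cases,

$$J_{s,k,t}\le\xi_i+2\sum_{k<j\le k_i'}\ell_j\qquad\text{on }\{I=i\}.$$

Sum over $i$, using the Cauchy–Schwarz inequality and the tail bound for $I$. ■

**Lemma 8**
*There are $C,c>0$ such that for all large $N$*

$$E\max_{k\le N}a_{0,k}^4\le CN^2,\qquad P\{a_{0,N}\le-c\sqrt N\}\ge c.$$

**Proof:**

*Step 1.* By 3.1, $Ea_{0,n}\ge0$. Lemma 7 gives $Ea_{0,2n}-C\ge2(Ea_{0,n}-C)$. Iterating and using $\lambda=0$, we get $Ea_{0,n}\le C$.

By 2.4 and maximal coupling (GOLDSTEIN (1979)) there is a stationary copy $\tilde x$ of the chain, independent of $x_0$, which coincides with $x$ from a time $T$ on, where $P\{T>n\}\le C\rho^n$. For all $n$,

$$|a_{0,n}-\tilde a_{0,n}|\le\sum_{1\le t\le T}(\ell_t+\tilde\ell_t).$$

Hence $g_n(x_0):=E\{a_{0,n}\mid x_0\}$ satisfies $\sup_n|g_n|\le G$ for a function $G$ that has all moments under $\pi$.

Let $\mathcal F_k:=\sigma(x_j,\,j\le k)$. For $0\le k\le N$ the martingale $Y_k:=E\{a_{0,N}\mid\mathcal F_k\}$ can be written as

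$$Y_k=a_{0,k}+Z_k,\qquad Z_k:=g_{N-k}(x_k)-E\{J_{0,k,N}\mid\mathcal F_k\}\le G(x_k).$$

The $Z_k$ are tame, and so are the increments of $Y$. Burkholder's inequality gives the first assertion.

*Step 2.* There is a path of $q$ steps along which the product of the Jacobians vanishes. If $m\equiv0$, take $q$ zero innovations.

Let $q=1$ and suppose that $m'(z)+e\sigma'(z)$ never vanishes. Then $\sigma$ is constant and $m$ is strictly monotone, so the sign of $D_t$ is determined by the initial pair. By 2.4,

$$E\{|D_t|\mid x_0,x_0'\}=|E_{x_0'}\eta_t-E_{x_0}\eta_t|\le C\rho^t\big(V(x_0)+V(x_0')\big).$$

By Lemma 3 (i) this contradicts Lemma 5.

*Step 3.* Choose $C_2$, independent of $k$ and $N$, such that $P\{|Z_k|\le C_2,\ |x_k|\le C_2\}\ge\frac12$ and such that $H:=\{z:|z|\le1,\ G(z)\le C_2\}$ has positive Lebesgue measure.

From a state with $|x_k|\le C_2$, let the chain move in $q$ steps close to the start of the path of step 2, follow that path closely, and enter $H$ after $q$ more steps. All Jacobians involved are bounded. If the path is followed closely enough, then $a_{k,k+3q}\le-2C_2-1$. This has conditional probability at least some fixed $p>0$. If also $|Z_k|\le C_2$, then

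$$Y_{k+3q}-Y_k\le a_{k,k+3q}+G(x_{k+3q})-Z_k\le-1.$$

By orthogonality of the increments, $X:=Y_N-Y_0$ satisfies $EX^2\ge cN$. Also $EX=0$ and $EX^4\le CN^2$. Hölder's inequality gives $EX^-=\frac12E|X|\ge c\sqrt N$, and the Paley–Zygmund inequality gives $P\{X\le-c\sqrt N\}\ge c$. Finally $Y_N=a_{0,N}$, and $Y_0$ is tame. ■

We say that a pair has *depth* $r$ at time $t$ if $|D_t|\le e^{-r}$ and $|x_t|\le r^3$.

**Lemma 9**
*There is $c_2>0$ such that for every $K\ge4$, all sufficiently large $r$, and every initial pair of depth $r$:*

*(i) With probability at least $r^{-K-2}$, the pair reaches depth $r^K$ within $r^{2K+1}$ steps, and $|D_t|\le e^{-r/2}$ until then.*

*(ii) With probability at least $\frac12$, $|D_t|\le e^{-r/2}$ for all $t\le c_2r^2$.*

**Proof:**
Put $R:=r^K$ and $b:=r/20$. By Lemma 8 we can take $N=\lceil CR^2\rceil$ with $P\{a_{0,N}\le-3R\}\ge c$.

*Step 1.* First run the pair for $n_2:=\lceil\sqrt r\rceil$ steps. By 2.4, the law of $x_{n_2}$ is within $Cr^6\rho^{n_2}$ of $\pi$ in total variation. Moreover $P\{\Pi_{0,n_2}>e^b\}\le(E\Lambda_1)^{n_2}e^{-b}$. Both errors tend to zero faster than any power of $1/r$. After resetting the clock we may therefore suppose that $x$ is stationary and $|D_0|\le e^{b-r}$.

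*Step 2.* Call the path *regular* if, for all indices in $[0,N]$, the variables $J_{s,k,t}$, $\ell_t$ and $\log\Lambda_t$ are at most $b$, and $|x_t|\le R^3$. By tameness and $E|x_0|^2<\infty$, this fails with probability $O(R^{-4})$.

On a regular path, if $n\le N$ and $a_{0,k}\le b$ for all $k\le n$, then

$$|D_k|\le2e^{a_{0,k}}|D_0|\le2e^{2b-r}\le e^{-r/2}\qquad(k\le n).\tag{4.3}$$

Indeed, $a_{j,k}\le a_{0,k}-a_{0,j-1}+2b$. If 4.3 holds before time $k$, the sum in 2.3 is at most $4Ne^{5b-r}e^{a_{0,k}}|D_0|$. For large $r$ this is at most $e^{a_{0,k}}|D_0|$, which proves 4.3 by induction.

By Lemma 8, $P\{\max_{k\le c_2r^2}a_{0,k}>b\}\le\frac14$ if $c_2$ is small. This proves (ii).

*Step 3.* Let $\Gamma_s$ be the event that, for some $n\le N$,

$$a_{s,s+n}\le-R\qquad\text{and}\qquad a_{s,s+k}\le b\ \text{ for all }k\le n.$$

Consider a regular path with $a_{0,N}\le-3R$. For each integer $j$ with $0\le j\le R/(2b)$, let $s_j$ be the last $k\le N$ with $a_{0,k}\ge-2jb$. The steps of $a_{0,k}$ have modulus at most $b$. Hence $a_{0,s_j}<-2jb+b$, and the $s_j$ are distinct.

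For $s_j\le k\le N$ we have $a_{s_j,k}\le a_{0,k}-a_{0,s_j}+b\le b$. Also $a_{s_j,N}\le-2R+b\le-R$. So $\Gamma_s$ occurs for at least $R/(2b)$ values of $s<N$. Taking expectations and using stationarity,

$$P(\Gamma_0)\ge\frac{cR}{bN}\ge\frac c{rR}.$$

On a regular path in $\Gamma_0$, inequality 4.3 shows that depth $R$ is reached. Subtracting the error probabilities gives (i). ■

**Lemma 10**
*Suppose that $E|\eta_0|^p<\infty$ for some $p\ge2$. Then $\nu(\tau)=O(\tau^{-\gamma})$ for every $\gamma<\frac12(1-\frac1p)$.*

**Proof:**

*Step 1.* Fix $K\ge4$, and let Lemma 9 hold for $r\ge r_*\ge2$. For large $n$ choose $r_0<\dots<r_k$ with

$$r_k=\sqrt{n/c_2},\qquad r_{j+1}=r_j^K,\qquad r_*\le r_0<r_*^K.$$

Start from any pair with $|x_0|,|x_0'|\le n$. By 2.4, after $\lceil\log^2n\rceil$ steps it lies in a fixed compact set with probability at least $\frac12$. By Lemma 2 it then reaches depth $r_0$ in bounded time, with probability bounded away from zero.

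Now apply Lemma 9 (i) at the depths $r_0,\dots,r_{k-1}$ and Lemma 9 (ii) at depth $r_k$. By the strong Markov property, all stages succeed with probability at least

$$c\prod_{j<k}r_j^{-K-2}\ge c\,n^{-(K+2)/(2K-2)}=:p_n.$$

The initial phase and the stages with $r_j<2\log n$ last at most $l_n:=\lceil C(\log n)^{2K+1}\rceil$ steps in total. In all later stages $|D_t|\le1/n$, and the last stage has length $n$. Hence

$$P\{|D_t|\le1/n\ \text{ for }l_n\le t\le n\}\ge p_n.\tag{4.4}$$

*Step 2.* For the independent pair define

$$\begin{aligned}H_t&:=\{|x_t|\le n,\ |x_t'|\le n,\ |D_t|>1/n\},\\H_t'&:=H_t\cap\{|D_s|\le1/n\text{ for }t+l_n\le s\le t+n\}.\end{aligned}$$

At most $l_n$ of the events $H_1',\dots,H_n'$ can occur together. By 4.4, $p_n\sum_{t=1}^nP(H_t)\le l_n$. So there is $t\le n$ with

$$P\{|D_t|>1/n\}\le\frac{l_n}{np_n}+\frac C{n^2}.$$

By Hölder's inequality, $E|D_t|\le n^{-1}+C\,P\{|D_t|>1/n\}^{1-1/p}$. Since $K$ is arbitrary, Lemma 3 (i) completes the proof. ■

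## 4.4 The criterion

Lemmata 4, 5, 6 and 10 combine to give the main result.

**Theorem 1 (Forgetfulness)**
*Suppose that (A.1) to (A.4) hold, and let $\{\eta_t\}$ be the stationary solution of 2.1.*

*(i) The solution is exponentially ν-stable if and only if $\lambda<0$.*

*(ii) If $\lambda>0$, then $\inf_\tau\nu(\tau)>0$, and $\eta_t$ is not a measurable function of $\epsilon_t,\epsilon_{t-1},\dots$*

*(iii) Suppose in addition that (B.1) and (B.2) hold. Then the solution is ν-stable if and only if $\lambda\le0$. If $\lambda=0$, then $\nu(\tau)=O(\tau^{-\gamma})$ for every $\gamma<\frac14$, and for every $\gamma<\frac12$ if $\eta_0$ has all moments.*

**Proof:**
Part (i) follows from Lemmata 4, 5 and 6. Part (ii) follows from Lemma 6 and the inequality $\nu(\tau)\le2\nu(t)$ for $t\le\tau$. Part (iii) follows from these two parts and Lemma 10, where $p=2$ is always admissible. ■

Assumption (B.1) is often automatic. If $f$ is a nonzero polynomial or trigonometric polynomial, the set $\{|z|\le R:|f(z)|\le\delta\}$ has Lebesgue measure at most $CR^q\delta^\kappa$ for some $\kappa>0$ and all $R\ge1$. By Lemma 1,

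$$P\{|f(x_0)|\le\delta\}\le CR^{-2}+CR^q\delta^\kappa.\tag{4.5}$$

For a suitable $R$ this is bounded by a power of $\delta$. Hence (B.1) holds for $m\equiv0$ whenever $h$ is a rational function or a trigonometric polynomial that depends on its last argument. It also holds for the model $\eta_t=a\sin\eta_{t-1}+\epsilon_t$, $a\ne0$, of DOUKHAN/TRUQUET (2026).

**Example.** Let $\eta_t=\epsilon_t\,(2+\sin(a\eta_{t-1}))$ with Gaussian innovations and $a>0$. All our assumptions hold, and

$$\lambda(a)=E\log|\epsilon_0|+\log a+E\log|\cos(a\eta_0)|.$$

The density and the variance of $\eta_0$ are bounded uniformly in $a$. So 4.5 holds for $f(z)=\cos(az)$ uniformly in $a\ge a_0>0$. It follows that $\lambda(a)\to\infty$ as $a\to\infty$, while clearly $\lambda(a)\to-\infty$ as $a\to0$.

The stationary law is weakly continuous in $a$, by tightness and uniqueness. Together with the uniform integrability given by 4.5, this makes $\lambda(a)$ continuous. All three cases of Theorem 1 therefore occur for a volatility confined to $[1,3]$.

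Three questions remain open here: the case $\lambda=0$ without (B.1) and (B.2), a lower bound matching the rate in (iii), and the sufficiency of $\lambda<0$ for models with a nonlinear mean of order $q\ge2$. For the last question only the conclusion of Lemma 2 is missing, since Lemmata 4 to 6 use (A.4) nowhere else.

# Appendix A

Let $q\ge2$ and $m\equiv0$. For $z,z'\in\mathbb R^q$ and $y\in\mathbb R^L$, let $M(z,y,z')$ be the product $M_{0,L+q}$ along the path with $x_0=z$, $(\eta_1,\dots,\eta_L)=y$ and $x_{L+q}=z'$.

**Proposition 1**
*Under (B.2) there are $L$ and closed cubes $B,B'\subset\mathbb R^q$ with nonempty interior such that, for every $p<\infty$,*

$$\sup_{z\in B,\ z'\in B',\ |v|=|w|=1}\ \int_{[0,1]^L}\big|\log|v'M(z,y,z')w|\big|^p\,dy<\infty.$$

**Proof:**

*Step 1.* We find $z,z'$ for which the matrices $M(z,y,z')$ span the space of all $q\times q$ matrices. Let $g:=\log\sigma$. Starting from $(\delta_0,\dots,\delta_{1-q})'=w$, the Jacobians act by

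$$\delta_t=\eta_t\sum_{i=1}^q\partial_ig(x_{t-1})\,\delta_{t-i}.$$

In particular $\delta_t=0$ whenever $t\ge1$ and $\eta_t=0$.

By (B.2) and analyticity there is $u\ne0$ with $\partial_1g(ue_1)\ne0$ and $\partial_qg(ue_q)\ne0$. For the same reason there is $z$ with

$$\partial_qg(0,\dots,0,z_1,\dots,z_{q-i+1})\ne0\qquad(i=1,\dots,q).$$

Let $L:=q^2+2q$ and $1\le i,j\le q$. Choose times $i=t_1<\dots<t_k=L-q+j$ whose gaps are $1$ or $q$, such that the first and last gap equal $q$ and no two adjacent gaps equal $1$. This is possible because $t_k-t_1>q^2$. Let $y$ equal $u$ at these times and $0$ elsewhere.

Then $\delta_{t_1}=l_i'w$, where the linear form involves only $w_1,\dots,w_{q-i+1}$, and its coefficient at $w_{q-i+1}$ is not zero. So $l_1,\dots,l_q$ is a basis. A gap of length $q$ multiplies $\delta$ by $u\,\partial_qg(ue_q)$, and a gap of length $1$ multiplies it by $u\,\partial_1g(ue_1)$. Thus $\delta_{t_k}$ is a nonzero multiple of $l_i'w$. The state at time $L$ is $ue_{q-j+1}$, and the perturbation is $\delta_{t_k}e_{q-j+1}$.

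Now take $z'=(s,\dots,s)'$. The last $q$ steps map $e_{q-j+1}$ to a vector $v_j$ that does not depend on $i$. As $s\to0$, the entry of $v_j/s$ belonging to time $L+n$ tends to

$$\partial_{q-j+n}\,g(ue_{q-j+n})\quad\text{if }n\le j,\qquad0\quad\text{if }n>j.$$

The limit for $n=j$ is not zero. Hence $v_1,\dots,v_q$ is a basis for small $s\ne0$. For such $s$ we have obtained nonzero multiples of all the matrices $v_jl_i'$, and these span.

*Step 2.* By continuity the spanning property persists for $z,z'$ in small cubes $B,B'$. For all parameters $(z,z',v,w)$ in the compact set under consideration, $f(y):=v'M(z,y,z')w$ is therefore analytic and not identically zero.

So at every point of $[0,1]^L$ some directional derivative of $f$, of order $k\ge0$, does not vanish. It stays bounded away from zero in a neighbourhood of that point and of the parameters. If $k=0$, then $f$ itself is bounded away from zero there. If $k\ge1$, we use the elementary fact that a function with $|f^{(k)}|\ge c$ on an interval satisfies $|f|\le\delta$ on a set of length at most $C\delta^{1/k}$.

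By Fubini's theorem and a finite covering, the set $\{y\in[0,1]^L:|f(y)|\le\delta\}$ has measure at most $C\delta^\kappa$ for some $\kappa>0$, uniformly in the parameters. Since $f$ is also uniformly bounded, the assertion follows. ■
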